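# Inverse regression on convex domains

Claude

*Autonomous unpublished manuscript*

### How large the spurious eigenvalues of a ridge function can be

**Abstract.** When the inputs of a ridge function with $n$ directions are Gaussian, the matrices behind sliced inverse regression (SIR) and sliced average variance estimation (SAVE) have rank at most $n$. For other inputs, spurious eigenvalues appear. We ask how large they can be when the input density is log-concave, which includes the uniform density on any convex body. The worst case is taken over the number of inputs, the density, and the ridge function. For fixed $n$, the worst $k$th eigenvalue of the population SIR matrix has order $k^{-5}\log^2k$ if $n=1$ and $k^{-(n+1)/(n-1)}$ if $n\ge3$. If $n=2$, it has order $k^{-3}$ up to a power of $\log k$. For SAVE, the order is $1/k$ for every fixed $n$. For $2\le n\le k\le2^n$, the worst SIR eigenvalue is $n/k$ up to absolute constants and powers of $\log k$. All lower bounds come from uniform densities on convex bodies.

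## 1 Introduction and related literature

A simulation with $m$ inputs is much cheaper to study if its output is a *ridge function*, $f(x)=g(A^\top x)$, where $A$ has $n<m$ columns. Glaws, Constantine and Cook (2017) showed how to search for this structure with two methods from regression, SIR (Li 1991) and SAVE (Cook and Weisberg 1991). Each method estimates a matrix built from moments of the inputs given the output. One then infers $n$ from the eigenvalues.

The justification depends on the input density. Under elliptic symmetry, the column space of the SIR matrix lies in that of $A$, so its rank is at most $n$ (Glaws et al., Theorem 3). For Gaussian inputs, the same is true of SAVE. Physical parameters, however, are often confined by bounds and linear constraints. Glaws et al. report that a uniform density on a box can already give an exact ridge function extra nonzero eigenvalues, which are hard to tell apart from real variability. We study how much of the rank bound survives on an arbitrary convex domain.

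The proof of the rank bound uses linearity of $\mathbb E[x\mid A^\top x]$, and only elliptic distributions have this property for every $A$ (Eaton 1986). Hall and Li (1993) and Steinberger and Leeb (2018) prove approximate linearity for *most* $A$ when $m$ is large. Those results do not cover a given $A$. Duan and Li (1991) bound the bias of a single estimated direction. Other work changes the method so that symmetry is not needed (Cook and Nachtsheim 1994; Li and Dong 2009; Babichev and Bach 2018). Huang, Tian and Lin (2023) study the decay of the non-spurious SIR eigenvalues for Gaussian inputs. We know of no earlier decay rate for the spurious ones that covers all convex domains and all $A$.

### 1.1 Main results and discussion

Take the supremum of the $k$th eigenvalue over all $m$, all standardized log-concave inputs, and all ridge functions with $n$ directions. Theorems 1 and 3 give the following orders for $k\ge2$, with constants that depend only on $n$.

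| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| SIR | $k^{-5}\log^2k$ | between $k^{-3}$ and $k^{-3}\log^5k$ | $k^{-(n+1)/(n-1)}$ |
| SAVE | $k^{-1}$ | $k^{-1}$ | $k^{-1}$ |

The rank bound is thus replaced by a decay law that does not involve $m$. For SIR, the exponent reflects the ridge dimension. For SAVE, a linear function is already as bad as any ridge function of fixed dimension. Theorem 2 treats SIR when $n$ grows.

The upper bounds for fixed $n$ start from the transport proof of the Prékopa–Leindler inequality (Henstock and Macbeath 1953; McCann 1997). We use it to show that $\mathbb E[x\mid A^\top x]$ can bend only where the log-density of $A^\top x$ bends. We then adapt the nets of Dudley (1974) and Bronshtein and Ivanov (1975), treating the boundary in layers as Gao and Wellner (2017) do. The SIR examples borrow the bumps and spherical caps used for lower bounds in log-concave density estimation (Kim and Samworth 2016), where the rates change form at the same dimension.

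### 1.2 Practical considerations and scope

Our results concern population matrices. The upper bounds apply to any slicing of the output, since a sliced ridge function is again a ridge function. Their proofs also apply to any noisy response that is independent of $x$ given $A^\top x$.

There are three limitations. First, we do not compute the constants, so the bounds are not yet a calibrated test for $n$. Second, the extremal domains change with $k$, and a particular domain may behave much better. Third, convex support without log-concavity gives no decay at all. To see this, let $\xi$ be standard Gaussian, and put $y=x_1=\xi_1$ and $x_j=\xi_1^j+\epsilon\xi_j$ for $j\ge2$. By (1) below, every SIR eigenvalue tends to one as $\epsilon\to0$.

### 1.3 Paper outline

Section 2 states the problem. Sections 3 and 4 give the theorems and examples for SIR and SAVE, and Section 5 concludes. The examples are verified where they appear. The remaining proofs are in the supplement.

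## 2 Inverse regression with log-concave inputs

A density is *log-concave* if it has the form $e^{-U}$ with $U$ convex and allowed to equal $+\infty$.

**Assumption 1.** The input $x\in\mathbb R^m$ has a log-concave density, with $\mathbb E x=0$ and $\operatorname{Cov}x=I$. The output is $y=g(A^\top x)$, where $g$ is a Borel function, $A\in\mathbb R^{m\times n}$ has orthonormal columns, and $n<m$.

Write $\mu(y)=\mathbb E[x\mid y]$ and $\Sigma(y)=\operatorname{Cov}[x\mid y]$. The matrices behind SIR and SAVE are
$$
C_{\rm IR}=\mathbb E\big[\mu(y)\mu(y)^\top\big],\qquad C_{\rm AVE}=\mathbb E\big[(I-\Sigma(y))^2\big].
$$
Eigenvalues are listed in decreasing order, with $\lambda_k=0$ for $k>m$.

We describe examples in convenient coordinates, and the matrices always refer to the standardized inputs. In any affine coordinates, the max–min principle gives
$$
\lambda_k(C_{\rm IR})=\max_{\dim T=k}\ \min_{0\ne w\in T}\ \frac{\operatorname{Var}\mathbb E[w^\top x\mid y]}{\operatorname{Var}(w^\top x)}.\tag{1}
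$$
The first example explains why we study eigenvalues rather than column spaces.

**Example 1.** Let $(u,z)$ be uniform on the triangle $0\le z\le1-|u|$, and let $y=u^2$. The coordinates are uncorrelated, $\mathbb E[u\mid y]=0$, and $\mathbb E[z\mid y]=(1-|u|)/2$. Hence $C_{\rm IR}$ has rank one, and its column space is orthogonal to the ridge direction.

**Problem 1.** Find the orders of
$$
\Lambda^{\rm IR}_n(k)=\sup\lambda_k(C_{\rm IR}),\qquad \Lambda^{\rm AVE}_n(k)=\sup\lambda_k(C_{\rm AVE}),
$$
where the suprema are over all $m$, $x$, $A$ and $g$ in Assumption 1.

In Sections 3 and 4, $c$ and $C$ are positive absolute constants, while $c_n$ and $C_n$ may depend on $n$.

## 3 Sliced inverse regression on convex domains

### 3.1 Fixed ridge dimension

Define
$$
r_1(k)=\frac{\log^2k}{k^5},\qquad r_2(k)=\frac{\log^5k}{k^3},\qquad r_n(k)=k^{-(n+1)/(n-1)}\quad(n\ge3).
$$

**Theorem 1.** *Under Assumption 1, for every $k\ge2$,*
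$$
\sum_{j>k}\lambda_j(C_{\rm IR})\le C_n\,k\,r_n(k),\qquad \lambda_k(C_{\rm IR})\le C_n\,r_n(k).
$$
*Conversely, $\Lambda_n^{\rm IR}(k)\ge c_nr_n(k)$ for $n\ne2$, and $\Lambda^{\rm IR}_2(k)\ge ck^{-3}$. The lower bounds are attained by uniform densities on convex bodies.*

The next two examples prove the lower bounds. In the first, the output is one of the inputs. Each spurious direction comes from a constraint that is rarely active and lies far out in a tail. Its distance from the mean produces the logarithm.

**Example 2 (a linear function on a polytope).** Put $h=3+\log k$. For $u\in[0,1]$ and $1\le j\le k$, let
$$
a_j=\frac{j-1/2}{k},\qquad\psi_j(u)=|u-a_j|,\qquad\tilde\psi_j(u)=\max\Big\{|u-a_j|,\frac1{4k}\Big\}.
$$
Give $(u,z,\tilde z)$ the density proportional to $\exp(-\sum_j(z_j+\tilde z_j))$ on the polytope
$$
0\le u\le1,\qquad 0\le z_j\le h-\psi_j(u),\qquad 0\le\tilde z_j\le h-\tilde\psi_j(u),
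$$
and let $y=u$.

The density of $u$ is proportional to $\prod_j(1-e^{\psi_j-h})(1-e^{\tilde\psi_j-h})$. This product lies in $[1/2,1]$, so the density is at least $1/2$. Given $u$, the other coordinates are independent truncated exponentials, each with variance at most 2. An exponential truncated at $t$ has mean $\alpha(t)=1-t/(e^t-1)$, and
$$
\alpha'(t)\ge(t-1)e^{-t}\ge c\,\frac{\log k}{k}\qquad(h-1\le t\le h).
$$
Thus $b_j(u)=\mathbb E[z_j-\tilde z_j\mid u]$ vanishes when $|u-a_j|\ge1/(4k)$, and otherwise
$$
b_j(u)\ge c\,\frac{\log k}{k}\Big(\frac1{4k}-|u-a_j|\Big).
$$
The $b_j$ have disjoint supports, and with probability at least $1/4$ they all vanish. By Cauchy–Schwarz,
$$
B(w):=\operatorname{Var}\sum_jw_jb_j(u)\ge\tfrac14\sum_jw_j^2\,\mathbb Eb_j^2\ge c\,r_1(k)\,|w|^2 .
$$
The variance of $\sum_jw_j(z_j-\tilde z_j)$ is at most $B(w)+4|w|^2$. So (1) gives $\lambda_k(C_{\rm IR})\ge c\,r_1(k)$.

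To obtain a uniform density, add coordinates $s_1,\dots,s_N\ge0$ and the constraint $\sum_j(z_j+\tilde z_j)+\sum_is_i\le N$. For large $N$, the uniform law on this polytope gives $(u,z,\tilde z)$ a density proportional to $(1-\sum_j(z_j+\tilde z_j)/N)^N$. This converges uniformly to the exponential weight. Both quadratic forms in $w$ converge too, so the bound persists for large $N$.

With two or more ridge directions, the boundary of the domain has room for many caps.

**Example 3 (caps of a ball).** Let $n\ge2$ and $k\ge1$. We construct a convex body and a ridge function with
$$
\lambda_k(C_{\rm IR})\ge c\,n^{-2}k^{-(n+1)/(n-1)}.\tag{2}
$$

*One cap.* Let $a$ be uniform on the unit sphere of $\mathbb R^n$, and let $\tau$ be its first coordinate. Choose $t$ so that $\sigma:=\mathbb P(\tau>t)=1/(16k)$. Let $v$ be the fraction of the unit ball occupied by a cap $\{a^\top u>t\}$. Then
$$
\tfrac16\,\sigma^{(n+1)/(n-1)}\le v\le\sigma .\tag{3}
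$$
The upper bound holds because each point of the ball lies in the random cap with probability at most $\sigma$.

For the lower bound, a coordinate of a uniform point in the ball has density $\frac n{n-1}(1-s^2)$ times that of $\tau$. Hence $v\ge\mathbb E[1-\tau;\tau>t]$. Given $\tau>t$, the density of $1-\tau$ on $(0,1-t)$ is $s^{-1/2}$ times a nondecreasing function, so its mean is at least $(1-t)/3$. Finally, the cap fits in a half-ball of radius $\sqrt{1-t^2}$ with the same base. Comparing surface areas gives $\sigma\le(1-t^2)^{(n-1)/2}$, and (3) follows.

*Many caps.* For unit vectors $a_j$, put $\psi_j(u)=(a_j^\top u-t)_+/(1-t)$ on the ball. The *inner cap* $\{\psi_j\ge1/n\}$ contains a copy of the cap scaled by $1-1/n$, so its relative volume is at least $v/4$.

Draw $2k$ independent uniform vectors $a_j$. The expected fraction of an inner cap covered by the other caps is at most $2k\sigma=1/8$. For some outcome, therefore, at least $k$ inner caps have covered fraction at most $1/4$. Keep $k$ such caps and discard the rest. Let $D_j$ be the part of the $j$th inner cap in no other cap, and let $D_0$ be the part of the ball in no cap.

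*The model.* Let $(u,z)$ be uniform on the convex body
$$
|u|\le1,\qquad0\le z_j\le2-\psi_j(u)\quad(1\le j\le k).
$$
Set $y=j$ on $D_j$ for $0\le j\le k$, and $y=-1$ elsewhere.

Relative to the uniform law on the ball, $u$ has density $Z^{-1}\prod_j(1-\psi_j/2)$ with $15/16\le Z\le1$. Hence $\mathbb P(D_0)\ge15/16$ and $\mathbb P(D_j)\ge3v/32$. The means of $w^\top z$ on $D_0$ and on $D_j$ differ by at least $|w_j|/(2n)$. Therefore
$$
\operatorname{Var}\mathbb E[w^\top z\mid y]\ge\sum_{j=1}^k\mathbb P(D_0)\mathbb P(D_j)\frac{w_j^2}{4n^2}\ge\frac{cv}{n^2}|w|^2 .
$$
Conditioning on $u$ gives
$$
\operatorname{Var}(w^\top z)\le|w|^2\Big(\tfrac13+\tfrac14\sum_j\mathbb E\psi_j^2\Big)\le|w|^2.
$$
Now (1) and (3) give (2).

The jumps in this profile are not essential. Approximate it in probability by polynomials and slice the output at half-integers. The sliced matrices converge to the one above, and slicing can only decrease $C_{\rm IR}$. So (2) also holds for a polynomial profile.

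### 3.2 Large ridge dimension

Theorem 1 does not track the dependence on $n$. The next result does.

**Theorem 2.** *Under Assumption 1, for $k\ge\max\{n,2\}$,*
$$
\sum_{j\le k}\lambda_j(C_{\rm IR})\le C\,n\log^3k .
$$
*Moreover, for $2\le n\le k\le2^n$,*
$$
\frac{c\,n}{k\log^3k}\le\Lambda^{\rm IR}_n(k)\le\frac{C\,n\log^3k}{k}.
$$

In particular, at most $C(n/\tau)\log^3(2n/\tau)$ eigenvalues exceed a threshold $\tau\in(0,1)$. The rank of $C_{\rm IR}$ is unbounded, but its numerical rank is nearly linear in the ridge dimension.

## 4 SAVE on convex domains

**Theorem 3.** *For all $n\ge1$ and $k\ge2$,*
$$
\frac ck\le\Lambda^{\rm AVE}_n(k)\le\frac{C_n}k .
$$
*The lower bound is attained by a linear function of inputs that are uniform on a polytope.*

The upper bound uses the thin-shell theorem of Klartag and Lehec (2025). The lower bound is elementary.

**Example 4 (a tapered box).** Let $\epsilon=1/(2\sqrt k)$. Take $(u,z,\tilde z)$ uniform on
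$$
|u|\le1,\qquad|z_j|\le1+\epsilon u,\qquad|\tilde z_j|\le1-\epsilon u\qquad(1\le j\le k),
$$
and let $y=u$. The density of $u$ is even and proportional to $(1-\epsilon^2u^2)^k\in[3/4,1]$, so $\mathbb Eu^2\ge1/4$. The covariance matrix and all conditional covariance matrices are diagonal. Hence $C_{\rm AVE}$ is diagonal, and its entry for each $z_j$ is
$$
\frac{\operatorname{Var}[(1+\epsilon u)^2]}{(1+\epsilon^2\mathbb Eu^2)^2}\ge\frac{4\epsilon^2\,\mathbb Eu^2}{(5/4)^2}\ge\frac4{25k}.
$$
Appending independent uniform inputs, if needed, makes this an example for every $n$.

Here the sections all have centroids on one line, so SIR has no spurious eigenvalue. SAVE responds to the changing widths of the sections, and widths can vary linearly without violating convexity.

## 5 Summary and conclusion

For log-concave inputs, the inverse moment matrices of a ridge function need not have low rank, but their eigenvalues decay at rates independent of the number of inputs. We have found the exact worst-case order for SAVE at every fixed ridge dimension, and for SIR at every fixed ridge dimension except two. The powers of the logarithm for $n=2$ and in Theorem 2 remain open.

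## Supplement: proofs

### A. Notation and cited results

Rotate so that $x=(u,z)$ with $u=A^\top x$. Take the upper semicontinuous version $p_x$ of the input density, and define marginals by integration at every point. They are log-concave (Prékopa 1973) and upper semicontinuous. Let $p$ be the density of $u$. Wherever $p(u)>0$, conditional expectations refer to $p_x(u,\cdot)/p(u)$. Put
$$
M(u)=\mathbb E[x\mid u],\qquad\text{so that}\qquad\mu(y)=\mathbb E[M(u)\mid y].
$$

In F1–F4, $X\in\mathbb R^d$ is standardized and has log-concave density $\rho$.

- **F1** (Kim and Samworth 2016). $\rho(v)\le C_de^{-c_d|v|}$ for all $v$.
- **F2** (Lovász and Vempala 2007, Theorem 5.14). $\rho(v)\ge e^{-Cd}\sup\rho$ for $|v|\le1/9$.
- **F3** (Klartag and Lehec 2025). $\operatorname{Var}|X|^2\le Cd$.
- **F4** (Borell 1974; Eldan and Lehec 2014, combined with F3). For $d\ge2$, any seminorm, and a standard Gaussian vector $\Gamma$,
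$$(\mathbb E\|X\|^2)^{1/2}\le C\,\mathbb E\|X\|\le C'\log d\ \mathbb E\|\Gamma\|.$$
- **F5** (McCann 1997). Any two probability densities $\rho_0,\rho_1$ on $\mathbb R^d$ have a coupling $(z_0,z_1)$ with the following property. For each $t\in[0,1]$, the vector $z_t=(1-t)z_0+tz_1$ has a density $\rho_t$, and $\rho_t(z_t)\le\rho_0(z_0)^{1-t}\rho_1(z_1)^t$ almost surely.

We also use an elementary fact. If probability densities satisfy $\rho\le e^\varepsilon\rho_0$, then
$$
\|\rho-\rho_0\|_1\le2\varepsilon,\qquad\text{and}\qquad|\rho-\rho_0|\le2\rho_0\ \text{ when }\varepsilon\le1.\tag{4}
$$

In Parts B and D, constants may depend on $n$ but on nothing else. By F1 we can write
$$
p=C_0e^{-V},\qquad V(u)\ge1+c|u|,\tag{5}
$$
with $V$ convex and lower semicontinuous.

### B. The upper bounds in Theorem 1

Let $\omega(\varepsilon)=\varepsilon\log(e/\varepsilon)$ on $[0,1]$ and $\omega=1$ on $[1,\infty]$. This function is concave and nondecreasing, with $\omega(0)=0$.

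**Lemma 1.** *Wherever $V$ is finite, $|M|\le CV$. Suppose $u_0=\sum_i\theta_iu_i$ is a convex combination of points where $V$ is finite, and $\varepsilon:=\sum_i\theta_iV(u_i)-V(u_0)\le1$. Then*
$$
\Big|M(u_0)-\sum_i\theta_iM(u_i)\Big|\le C\,V(u_0)\,\omega(\varepsilon).
$$

*Proof.* The first $n$ coordinates of $M(u)$ equal $u$. So it suffices to treat $s=w^\top z$ for an arbitrary unit vector $w$. Let $p_w$ be the density of $(u,s)$, and put $\rho_i=p_w(u_i,\cdot)/p(u_i)$. By F1 in dimension $n+1$,
$$
\int_{|s|>R}|s|\,\rho_0(s)\,ds\le C(1+R)\,e^{V(u_0)-cR}.\tag{6}
$$
Taking $R=V(u_0)/c$ gives the first claim.

Let $Q_i$ be the quantile function of $\rho_i$. It is continuously differentiable on $(0,1)$, with $Q_i'=1/\rho_i(Q_i)$. Put $Q=\sum_i\theta_iQ_i$, and let $\rho$ be the density with quantile function $Q$. The mean of $\rho$ is the corresponding combination of the means of the $\rho_i$. The arithmetic–geometric mean inequality and log-concavity of $p_w$ give
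$$
\rho(Q)=\frac1{\sum_i\theta_iQ_i'}\le\prod_i\rho_i(Q_i)^{\theta_i}\le\frac{p_w(u_0,Q)}{\prod_ip(u_i)^{\theta_i}}=e^\varepsilon\rho_0(Q).
$$
If $\varepsilon=0$, then $\rho=\rho_0$. Otherwise, by (4) and (6), the means of $\rho$ and $\rho_0$ differ by at most
$$2\varepsilon R+C(1+R)e^{V(u_0)-cR}.$$
Take $R=(V(u_0)+\log(1/\varepsilon))/c$. ∎

For a convex function $W$ and a finite subset $P$ of its domain, define the interpolation gap
$$
\varepsilon_P(u)=\min\sum_i\theta_iW(u_i)-W(u).
$$
The minimum is over representations of $u$ as a convex combination of points $u_i\in P$. It is $+\infty$ if there is none.

**Lemma 2.** *Let $K$ be a compact convex subset of the unit ball of $\mathbb R^n$, and let $W:K\to[0,1]$ be convex and lower semicontinuous. For every real $k\ge2$, some $P\subset K$ with at most $k$ points satisfies*
$$
\int_K\omega(\varepsilon_P(u))^2\,du\le C\,k\,r_n(k).
$$

*Proof.* We may assume $K$ is nonempty. Put
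$$
W^*(\xi)=\max_{v\in K}\,(\xi^\top v-W(v)),\qquad e_P(\xi)=W^*(\xi)-\max_{v\in P}\,(\xi^\top v-W(v)).
$$
For nonempty $P$, linear programming duality gives
$$
\varepsilon_P(u)=\sup_\xi\,\{e_P(\xi)-D(u,\xi)\},\qquad D(u,\xi):=W(u)+W^*(\xi)-\xi^\top u\ge0.\tag{7}
$$

*Step 1: one range of slopes.* Let $L\ge1$ and $0<\epsilon\le1$. We find a set $P$ of at most $CL^{(n-1)/2}\epsilon^{-n/2}$ points such that
$$
e_P(\xi)\le\frac{\epsilon\,(1+|\xi|)}{2L}\qquad\text{whenever }1+|\xi|\ge L.\tag{8}
$$
Let $G\subset\mathbb R^{n+1}$ be the graph of $W/\sqrt L$. Let $\varrho$ be the distance to the closed convex hull of $G$. For $\xi$ as in (8), the vector $(\xi,-\sqrt L)$ has length between $L/2$ and $2(1+|\xi|)$. Normalize it to a unit vector $\nu$, and choose $b\in G$ maximizing $\nu^\top b$. Then $\varrho(b+\nu)=1$.

Put $\delta=\sqrt{\epsilon/L}$ and take a maximal $\delta$-separated subset of the points $b+\nu$. Let $P$ consist of the first $n$ coordinates of the corresponding points $b$. Each $b+\nu$ is within $\delta$ of a selected point $b'+\nu'$. Since $\nu'^\top(b'-b)\ge0$,
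$$
\nu^\top(b-b')\le(\nu-\nu')^\top(b-b')\le\tfrac14|b+\nu-b'-\nu'|^2\le\delta^2/4 .
$$
Multiplying by the length of $(\xi,-\sqrt L)$ gives (8).

To count the points, note that the open balls of radius $\delta/2$ about them are disjoint and lie in
$$
\Omega=\{|\varrho-1|\le\delta/2\}\cap\big([-3,3]^n\times[-3L^{-1/2},3L^{-1/2}]\big).
$$
On $\Omega$ we have $|\nabla\varrho|=1$ and $|\partial_{n+1}\varrho|\le8L^{-1/2}$. If $L\ge256$, it follows that $\sum_{i\le n}|\partial_i\varrho|\ge1/2$.

Since $\varrho$ is convex, $|\partial_i\varrho|$ integrates to at most $2\delta$ over the part of $\Omega$ on any line parallel to the $i$th axis. Hence $\operatorname{vol}\Omega\le C\delta L^{-1/2}$. For $L<256$, the same bound follows by using all $n+1$ axes. The number of points is therefore at most $C\delta^{-n}L^{-1/2}$, as claimed.

*Step 2: all slopes.* Fix an integer $J\ge1$ and $\beta>0$. Let $P$ be the union of the sets from Step 1 with
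$$L=2^j,\qquad \epsilon=\epsilon_j=2^{-\beta(J-j)},\qquad 0\le j\le J.$$
By (8), $e_P(\xi)\le\epsilon_j$ when $1+|\xi|<2^{j+1}$. Also $e_P(\xi)\le1+2^{-J-1}|\xi|$ for every $\xi$.

Suppose $u$ is at distance $d\ge4\cdot2^{-j}$ from the complement of $K$. Testing $W^*(\xi)$ at $u+d\xi/|\xi|$ gives $D(u,\xi)\ge d|\xi|-1$. Thus $e_P(\xi)>D(u,\xi)$ forces $|\xi|<4/d\le2^j$, and (7) yields $\varepsilon_P(u)\le\epsilon_j$.

The points of $K$ within distance $t$ of its complement have volume at most $Ct$. Summing over layers, with $i=J-j$, gives
$$
|P|\le C\,2^{J(n-1)/2}\sum_{i=0}^J2^{i(\beta n-n+1)/2},\qquad
\int_K\omega(\varepsilon_P)^2\le C\,2^{-J}\sum_{i=0}^J(1+i)^2\,2^{(1-2\beta)i}.
$$
We choose $\beta$ as follows.

| | $\beta$ | bound on the number of points | bound on the integral |
|---|---|---|---|
| $n=1$ | $1/4$ | $C2^{J/8}$ | $CJ^22^{-J/2}$ |
| $n=2$ | $1/2$ | $CJ2^{J/2}$ | $CJ^32^{-J}$ |
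| $n\ge3$ | $3/5$ | $C2^{J(n-1)/2}$ | $C2^{-J}$ |

Take the largest $J$ for which the bound on the number of points is at most $k$. If there is none, then $k$ is bounded and $P=\varnothing$ works. ∎

*Completion of the proof.* For $H=2,4,8,\dots$, the set $K_H=\{V\le H\}$ lies in the ball of radius $H/c$. Rescale this ball to radius one, and apply Lemma 2 to $V/H$ with budget $k/H$. If $k/H<2$, use no points.

Let $P$ be the union of the resulting sets, so $|P|\le k$. Let $\varepsilon_P$ now denote the gap of $V$. Since $\omega(H\varepsilon)\le H\omega(\varepsilon)$,
$$
\int_{K_H}\omega(\varepsilon_P)^2\le C\,H^{n+6}\,k\,r_n(k).
$$
Here a factor $H^4$ accounts for the reduced budget, including the case $k/H<2$.

Let $F$ be the span of $\{M(v):v\in P\}$. Lemma 1 gives $\operatorname{dist}(M(u),F)\le CV(u)\,\omega(\varepsilon_P(u))$. When the gap exceeds one, this is just the bound $|M|\le CV$. Since $\dim F\le k$, Jensen's inequality and (5) give
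$$
\sum_{j>k}\lambda_j(C_{\rm IR})\le\mathbb E\operatorname{dist}(\mu(y),F)^2\le\mathbb E\operatorname{dist}(M(u),F)^2\le C\,k\,r_n(k)\sum_HH^{n+8}e^{-H/2}.
$$
The last sum is finite, which proves the first bound. The second follows from $k\lambda_{2k}\le\sum_{j>k}\lambda_j$, monotonicity, and $\lambda_1\le1$. ∎

### C. Proof of Theorem 2

All constants in this part are absolute.

*Upper bound.* Project $x$ onto the span of the columns of $A$ and the leading $k$ eigenvectors. The projection is standardized and log-concave, in dimension $d\le2k$. We keep the notation $x=(u,z)$ for it. The sum to be bounded is at most $n+\mathbb E|\mathbb E[z\mid u]|^2$, so we may assume $d>n$.

First let $Y$ be any random variable with $N$ values. Let $w_i$ be a unit vector parallel to $\mathbb E[x\mid Y=i]$, and put $\|x\|=\max_i|w_i^\top x|$. By Jensen's inequality and F4,
$$
\mathbb E\big|\mathbb E[x\mid Y]\big|^2\le\mathbb E\|x\|^2\le C\log^2d\,\log(2N).\tag{9}
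$$

We next show that $u$ can be replaced by such a variable. Let $|v|\le1/9$ and $0\le t\le1/2$. Log-concavity and F2 give $p_x((1-t)x+tv)\ge e^{-Cdt}p_x(x)$. So the density of $(1-t)x+tv$ is at most $e^{C'dt}p_x$. Apply (4) with $v$ and with $0$, and rescale by $1/(1-t)$. This gives
$$
\|p_x(\cdot+h)-p_x\|_1\le Cd\,|h|\qquad(|h|\le1/9).
$$

Let $Y$ be the cell containing $u$ in the grid of side $\delta=d^{-4}$. Let $\bar p$ be $p_x$ averaged over $u$ within each cell. Averaging one coordinate at a time gives $\|p_x-\bar p\|_1\le Cnd\delta$.

Let $p'(u,z)$ be $p(u)$ times the conditional density of $z$ given the cell of $u$. The densities $p'$ and $\bar p$ have the same conditional laws of $z$. Their $L^1$ distance therefore equals that of their $u$-marginals, which is at most $\|p_x-\bar p\|_1$. Thus $\|p_x-p'\|_1\le Cd^{-2}$.

The law of $z$ is the same under $p_x$ and $p'$, and $\mathbb E|x|^4\le Cd^2$ by F3. Two applications of Cauchy–Schwarz give
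$$
\mathbb E\big|\mathbb E[z\mid u]-\mathbb E[z\mid Y]\big|^2\le2\int|z|^2|p_x-p'|\le2\big(2\,\mathbb E|z|^4\,\|p_x-p'\|_1\big)^{1/2}\le C .
$$
The event $u\notin[-d,d]^n$ has probability at most $Cd^{-2}$, so it contributes at most $C$ to $\mathbb E|\mathbb E[z\mid Y]|^2$. Merge its cells into one. Then (9), with $N=(2d^5)^n+1$, gives the bound $Cn\log^3d$.

*Lower bound.* Put
$$n_0=\max\{2,\lceil\log_2k\rceil\}\le n,\qquad b=\lfloor n/n_0\rfloor,\qquad k_0=\lceil k/b\rceil.$$
Take $b$ independent copies of Example 3 with parameters $n_0$ and $k_0$. Let $y$ encode all $b$ labels. This is a ridge function with at most $n$ directions, and the inputs are uniform on a product of convex bodies.

The matrix $C_{\rm IR}$ is block diagonal. By (2), at least $bk_0\ge k$ of its eigenvalues are at least $cn_0^{-2}k_0^{-1-2/(n_0-1)}$. Finally, $k_0\le2^{n_0}$ gives $k_0^{2/(n_0-1)}\le16$, and $k_0\le4kn_0/n$. ∎

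### D. The upper bound in Theorem 3

**Lemma 3.** *Let $q$ be a polynomial of degree at most two with $\mathbb Eq(x)^2\le1$.*

*(a) Wherever $V$ is finite, $\mathbb E[q^2\mid u]\le CV(u)^4$.*

*(b) Suppose $V\le H$ on the closed ball of radius $\eta$ about $u$, and $|u'-u|\le\theta\eta$ with $\theta\le1/(2H)$. Then*
$$\big|\mathbb E[q\mid u']-\mathbb E[q\mid u]\big|\le Ce^{2H}\sqrt\theta.$$

*Proof.* Take points $u_0,u_1$ where $V$ is finite, and couple their conditional laws by F5. Put $u_t=(1-t)u_0+tu_1$ and $x_t=(u_t,z_t)$. By log-concavity, the density of $z_t$ is at most $e^{\varepsilon_t}$ times the conditional density at $u_t$, where
$$
\varepsilon_t=(1-t)V(u_0)+tV(u_1)-V(u_t).
$$

(a) Take $u_1=u$. The function $\pi(t)=\mathbb Eq(x_t)^2$ is a nonnegative polynomial of degree at most four, and $\pi(1)=\mathbb E[q^2\mid u]$. Put $G(v)=p(v)\,\mathbb E[q^2\mid v]$, so that $\int G\le1$. The density bound gives
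$$p(u_0)\,\pi(t)\le e^{tV(u)}G(u_t).$$
Interpolate $\pi$ at the nodes $t_j=j/(8V(u))$, $0\le j\le4$. We obtain
$$
p(u_0)\,\mathbb E[q^2\mid u]\le CV(u)^4\sum_{j=0}^4G\big((1-t_j)u_0+t_ju\big).
$$
Integrate over $u_0$. Each term in the sum contributes at most $2^n$.

(b) We may assume $|u'-u|=\theta\eta>0$. Take $u_0=u$ and $u_1=u+(u'-u)/\theta$, so that $u'=u_\theta$. Convexity and $V(2u-u_1)\le H$ give $V(u')\ge V(u)-\theta H$. Hence $\varepsilon_\theta\le2\theta H\le1$.

Now let $\pi(t)=\mathbb Eq(x_t)$, a quadratic polynomial. By (a) and $\varepsilon_t\le H$, it is bounded in absolute value by $CH^2e^H$ on $[0,1]$. So $|\pi(\theta)-\pi(0)|\le CH^2e^H\theta$. By (4), (a) and Cauchy–Schwarz,
$$\big|\pi(\theta)-\mathbb E[q\mid u']\big|\le CH^2\sqrt{\theta H}.$$
Adding the two estimates proves (b). ∎

*Completion of the proof.* For a symmetric matrix $S$, define the norm
$$
\|S\|_*=\max_\Pi\frac{|\operatorname{tr}(\Pi S)|}{\sqrt{\operatorname{rank}\Pi}},
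$$
where $\Pi$ ranges over nonzero orthogonal projections. Among the $j$ eigenvalues of largest modulus, at least $j/2$ share a sign. So the $j$th singular value satisfies
$$
s_j(S)^2\le2\|S\|_*^2/j.\tag{10}
$$

Let $S(u)=\mathbb E[xx^\top-I\mid u]$. By F3, the polynomials $(|\Pi x|^2-\operatorname{rank}\Pi)/\sqrt{\operatorname{rank}\Pi}$ have uniformly bounded second moments. Lemma 3 therefore gives $\|S(u)\|_*\le CV(u)^2$, and its part (b) bounds $\|S(u')-S(u)\|_*$.

*Step 1: approximation by finitely many matrices.* For $l\ge1$, let $G_l$ be the set of $u$ such that $V\le l$ on the closed ball of radius $e^{-l}$ about $u$. Partition $G_l$ into at most $e^{Cl}$ cells of diameter at most $e^{-7l}$. On each cell, let $S_l$ be the value of $S$ at one of its points. Put $S_l=0$ off $G_l$, and put $S_0=0$.

Lemma 3(b) gives $\|S-S_l\|_*\le Ce^{-l}$ on $G_l$. The set $\{V\le l\}\setminus G_l$ has volume at most $Cl^{n-1}e^{-l}$. By (5), $\mathbb E[V^4;V>l]\le Ce^{-l/2}$. Hence $\mathbb E\|S-S_l\|_*^2\le Ce^{-l/2}$.

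It follows that $S=\sum_{l\ge1}\Delta_l$ in $L^2$, where $\Delta_l=S_l-S_{l-1}$ takes $N_l\le e^{Cl}$ values and
$$\mathbb E\|\Delta_l\|_*^2\le Ce^{-l/2}.$$

*Step 2: removing leading directions.* We may assume $m\ge2k$. Put $a_l=\lfloor k/(2^lN_l)\rfloor$. For each $l$ and each value of $\Delta_l$, take eigenvectors for its $a_l$ eigenvalues of largest modulus. Together they span a space $F$ of dimension at most $k$.

Choose a projection $\Pi$ of rank $k$ whose range is orthogonal to $F$ and lies in the span of the leading $2k$ eigenvectors of $C_{\rm AVE}$. By (10), the Frobenius norm satisfies
$$
\|\Delta_l\Pi\|_{\rm F}^2\le2\|\Delta_l\|_*^2\sum_{j=a_l+1}^{a_l+k}\frac1j\le C\,l\,\|\Delta_l\|_*^2,
$$
because $k/(a_l+1)\le2^lN_l$. Summing the $L^2$ norms over $l$ gives $\mathbb E\|S(u)\Pi\|_{\rm F}^2\le C$.

Finally, $\Sigma(y)-I=\mathbb E[S(u)\mid y]-\mu(y)\mu(y)^\top$. By Jensen's inequality, Lemma 1 and (5),
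$$
k\,\lambda_{2k}(C_{\rm AVE})\le\mathbb E\|(\Sigma(y)-I)\Pi\|_{\rm F}^2\le2\,\mathbb E\|S(u)\Pi\|_{\rm F}^2+2\,\mathbb E|M(u)|^4\le C .
$$
This holds for every $k\ge1$, and monotonicity covers the odd indices. ∎
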